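# A Nested Hybrid Algorithm that Outperforms Every Linear Time-Invariant Gradient Method under Small Relative Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies how fast a smooth, strongly convex function with condition number κ can be minimized when every gradient measurement has an adversarial relative error of at most α ∈ (0,1). The level α is independent of κ, and rates are worst case over the dimension. Let σ = arccos(α)/π. The heavy ball method needs time of order at least κ, however its nonnegative friction and bounded gravity are switched. For linear time-invariant algorithms with scalar coefficients and any finite memory, the optimal exponent of κ is exactly 1/(1+σ), which lies between 2/3 and 1. Hence, some acceleration survives every relative error below 100%. A nested hybrid algorithm with counters and resets has an exponent that tends to 1/2 as α tends to zero. For sufficiently small α, it therefore beats every such linear time-invariant algorithm by a power of κ. No deterministic algorithm has an exponent below 1/(1+2σ), and this value is optimal on quadratics.**

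## I. Introduction

This paper asks what hybrid control contributes to the problem $\min_{\xi\in\mathbb R^n}L(\xi)$ when convergence must be both fast and robust. The objective $L$ has a 1-Lipschitz gradient and is $\mu$-strongly convex, with condition number $\kappa=1/\mu$. A measurement at a point $y$ returns any vector $\tilde g$ such that

$$|\tilde g-\nabla L(y)|\le\alpha|\nabla L(y)|. \tag{1}$$

This is the relative noise model of [1], and it describes gain errors, sensor misalignment, and floating-point quantization. The heavy ball method driven by such measurements is

$$\ddot\xi+\lambda\dot\xi+\gamma\tilde g=0, \tag{2}$$

where $\lambda$ is the friction and $\gamma$ is the gravity. Without noise, the choice $\lambda=2\sqrt\mu$, $\gamma=1$ converges on the time scale $\sqrt\kappa$, compared with $\kappa$ for gradient descent [2].

In [3], Hustig-Schultz and Sanfelice switch between two pairs $(\lambda,\gamma)$ to obtain fast and robust convergence. They establish robustness to sufficiently small perturbations, and argue informally that a nonhybrid algorithm would not suffice. Hybrid algorithms with resets appear in [4], [5]. With exact gradients, however, hybrid mechanisms cannot improve the dimension-free worst-case rate per measurement, since the linear time-invariant (LTI) algorithm in [6] meets the lower bound in [7]. When $\kappa$ is known, any advantage in this rate has to come from robustness.

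Gradient descent keeps its time scale $\kappa$ under (1) for every $\alpha<1$ [1], [8]. In [9] and [10], a trade-off between speed and tolerance to (1) is exhibited for momentum methods. In [11], [12], and [13], accelerated rates are obtained when $\alpha$ decreases as a power of $\kappa$. We know of no earlier guarantee of order $\kappa^p$, with $p<1$, at a fixed noise level. The lower bounds in [14] and [15] concern exact gradients.

We prove the following results on the exponent $p$ in the time scale $\kappa^p$, where

$$\sigma:=\tfrac1\pi\arccos\alpha\in(0,\tfrac12).$$

| Class of algorithms | Exponent | Theorems |
|---|---|---|
| System (2) with any $\lambda(t)\ge0$, $\gamma(t)\in[0,1]$, and velocity resets | at least $1$ | 4.1 |
| LTI, with scalar coefficients and any finite memory | exactly $\frac1{1+\sigma}>\frac23$ | 3.1, 4.2 |
| Nested hybrid algorithm, for small $\alpha$ | at most $\frac12+O\big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\big)$ | 3.3 |
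| Any deterministic sampled algorithm | at least $\frac1{1+2\sigma}>\frac12$, with equality on quadratics | 3.1, 4.3 |

Optimal exponents are understood as infima. Thus, as $\alpha$ becomes positive, the optimal LTI exponent jumps from $1/2$ to above $2/3$, whereas the optimal hybrid exponent is continuous at zero.

Several ingredients come from earlier work. The LTI design uses Bode's idea of a fractional loop shape with constant phase margin [16], and its analysis uses a Zames–Falb multiplier [17]. The hybrid design nests accelerated proximal point iterations [18], [19], and accumulates regularizers as in [20]. The LTI lower bound uses squared-distance objectives, as in [14], and the duality between multipliers and high-dimensional counterexamples, as in [21]. The general lower bound combines the resisting oracle of [22] with complex spectra, as in [23].

Section II fixes notation. Section III presents the two algorithms, and Section IV proves the lower bounds.

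## II. Preliminaries

### A. Notation

The class $\mathcal F_\kappa$ consists of all $\mu$-strongly convex functions $L:\mathbb R^n\to\mathbb R$ with 1-Lipschitz gradient, over all finite $n$, where $\mu=1/\kappa$. The minimizer is $\xi^*$. We use the standard bounds

$$L(x)-L(\xi^*)\le\tfrac\kappa2|\nabla L(x)|^2,\qquad |x-\xi^*|\le\kappa|\nabla L(x)|. \tag{3}$$

Measurements satisfying (1) are called *admissible*. They may depend on the entire past. Expanding squares shows that (1) is equivalent to

$$|\nabla L(y)-s|\le\alpha|s|,\qquad s:=\tilde g/(1-\alpha^2). \tag{4}$$

The symbol $\|\cdot\|$ denotes an $\ell^2$ or $L^2$ norm. The variance of a random vector $X$ is $\mathbb E|X-\mathbb EX|^2$. Arguments, powers, and logarithms are principal. The constant $C$ may change from line to line and never depends on $\kappa$ or $n$.

### B. Preliminaries on Hybrid Systems

A hybrid system combines flows and jumps [24]. As in [3], the plant is the double integrator $\ddot\xi=u$. Our controllers have a timer $t\in[0,1]$, and jump when it expires.

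At the $k$-th jump, the plant is at $y_k$ with velocity $y_k-y_{k-1}$. The controller takes one measurement, updates its memory, selects $y_{k+1}$, and resets the timer. It then applies

$$u=(4-6t)(y_{k+1}-2y_k+y_{k-1}),$$

which brings the plant to $y_{k+1}$ with velocity $y_{k+1}-y_k$. Starting from rest, any rule for selecting the points $y_k$ is realized in this way, at one measurement per unit of time. Hence, we only describe the jumps.

## III. Algorithms for Robust Acceleration

### A. Motivation and Problem Statement

In a narrow valley, the gradient along the floor is small, while oscillations across the valley create large gradients. Under (1), these oscillations permit errors that hide the slope of the floor. Low friction, which is the source of acceleration, also lets the noise sustain the oscillations. This conflict leads to the following problem.

**Problem (⋆):** Given $\alpha\in(0,1)$ and $\kappa\ge1$, design an algorithm that converges as fast as possible for every $L\in\mathcal F_\kappa$ and all admissible measurements, and determine whether a hybrid algorithm can be faster than all LTI algorithms. □

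### B. Modeling

A *deterministic sampled algorithm* selects $y_k$ as a function of $y_0$ and the measurements $\tilde g_0,\dots,\tilde g_{k-1}$. It has *time constant* $\tau>1$ if, for some $\Gamma$,

$$|y_k-\xi^*|\le\Gamma(1-1/\tau)^k|y_0-\xi^*|$$

for all $k$, all $L\in\mathcal F_\kappa$, and all admissible measurements. The constant $\Gamma$ may depend on $\kappa$, but not on $n$.

Following [9], an *LTI algorithm* has the form

$$\chi_{k+1}=\mathsf A\chi_k+\mathsf B\tilde g_k,\qquad y_k=\mathsf C\chi_k. \tag{5}$$

The state $\chi_k$ is a finite list of vectors in $\mathbb R^n$, and the real matrices $\mathsf A,\mathsf B,\mathsf C$ form scalar linear combinations of vectors. There is a real vector $\mathsf e$ with $\mathsf{Ae}=\mathsf e$ and $\mathsf{Ce}=1$, so that $\chi^*=\mathsf e\otimes\xi^*$ is an equilibrium. The matrices and their size may depend on $\kappa$ and $\alpha$. As is customary, time constant $\tau$ for (5) means

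$$|\chi_k-\chi^*|\le\Gamma(1-1/\tau)^k|\chi_0-\chi^*|$$

from every initial state.

The *optimal exponent* of a class of algorithms is the infimum of those $p$ for which time constants $O(\kappa^p)$ are achievable, with $\alpha$ fixed.

### C. Algorithm Using Time-Invariant Momentum

For $\nu\in(0,1)$, write $(1-z)^\nu=1-\sum_{j\ge1}a_jz^j$. The coefficients $a_j$ are positive and decreasing, they sum to one, and

$$\sum_{j>J}a_j=\prod_{j=1}^J(1-\nu/j)\le J^{-\nu}.$$

Given small constants $h,c>0$, set

$$\varepsilon=(c/\kappa)^{1/(1+\nu)},\qquad r=1-\varepsilon,\qquad J=\lceil2\varepsilon^{-1}(\sin h)^{-1/\nu}\rceil.$$

With $d_k=x_k-x_{k-1}$, and with $\tilde g_k$ measured at $y_k$, the algorithm is

$$y_k=x_{k-1}+\sum_{j=1}^Ja_jr^jd_{k-j},\qquad x_k=y_k-\frac{h\,\tilde g_k}{1-\alpha^2},\qquad k\ge1. \tag{6}$$

It has the form (5). Let $I^2=|x_0-\xi^*|^2+\sum_{j=0}^{J-1}|d_{-j}|^2$.

**Theorem 3.1:** *(Acceleration at every noise level) Let $\alpha\in(0,1)$ and $0<\nu<\sigma$. There are $h,c,C>0$, depending only on $\alpha$ and $\nu$, such that (6) satisfies*

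$$|x_k-\xi^*|\le C\kappa(1-\varepsilon)^{k/2}I$$

*for all $L\in\mathcal F_\kappa$ and all admissible measurements. In particular, it has time constant $2/\varepsilon=O(\kappa^{1/(1+\nu)})$. For quadratic $L$, the same holds whenever $0<\nu<2\sigma$.*

*Proof:* We take $c$ small enough that $\varepsilon\le1/2$. Let $\rho=\sqrt r$, $s_k=\tilde g_k/(1-\alpha^2)$, and $g_k=\nabla L(x_k)$. By (4) and the Lipschitz property,

$$|g_k-s_k|\le(\alpha+h)|s_k|. \tag{7}$$

We will have $\alpha+h<1$, so $|g_k|\le2|s_k|$. Fix $N$. A hat denotes multiplication of the $k$-th term by $\rho^{-k}$, restriction to $1\le k\le N$, and extension by zero to $\mathbb Z$. By (3), it suffices to prove $\|\hat s\|\le CI$.

Let $T(z)=1-\sum_{j\le J}a_jz^j$. For $|z|\le\rho$, we have $|1-z|\ge\varepsilon/2$, so the choice of $J$ gives

$$|T(z)-(1-z)^\nu|\le|1-z|^\nu\sin h,\qquad |\arg T(z)|\le\tfrac{\nu\pi}2+h. \tag{8}$$

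The initial memory enters through $b_k=\sum_{j=k}^Ja_jr^jd_{k-j}$. Young's convolution inequality gives $\|\hat b\|\le I$.

*General objectives.* Since $\nu<\sigma$, we can choose $h$ small so that

$$\delta:=\cos(\nu\pi+2h)-\alpha-h>0.$$

Define sequences on $\mathbb Z$ by

$$U_k=\hat d_k-\sum_{j=1}^Ja_j\rho^j\hat d_{k-j},\qquad V_k=\hat d_k-\sum_{j=1}^Ja_j\rho^j\hat d_{k+j}.$$

The two filters have conjugate frequency responses. Parseval's identity and (8) give

$$\|U\|=\|V\|=:X,\qquad \langle U,V\rangle\ge\cos(\nu\pi+2h)X^2.$$

The supports of $U$ and $V$ meet only in $[1,N]$, and there (6) reads $h\hat s=\hat b-U$. Hence $h\|\hat s\|\le X+I$, and (7) yields

$$h\langle\hat g,V\rangle\le-\delta X^2+2IX. \tag{9}$$

We now bound the same quantity from below. Put $f_k=L(x_k)-L(\xi^*)$ and $\Delta_k=f_k-f_{k-1}$. Convexity gives

$$\langle g_k,d_k\rangle\ge\Delta_k,\qquad \Big\langle g_k,\sum_{j=1}^id_{k+j}\Big\rangle\le\sum_{j=1}^i\Delta_{k+j}.$$

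Because the $a_j$ decrease, a nonnegative combination of these inequalities gives

$$\langle\hat g_k,V_k\rangle\ge r^{-k}\Big(\Delta_k-\sum_{j=1}^{\min\{J,N-k\}}a_j\Delta_{k+j}\Big).$$

Summing, we obtain $\langle\hat g,V\rangle\ge\sum_{k=1}^NS_k\Delta_k$, where

$$S_k=r^{-k}T(r)+\sum_{i=0}^{J-k}a_{k+i}r^i.$$

The last sum is nonincreasing in $k$. Also, $S_1=1/r$ and $0<T(r)\le2\varepsilon^\nu$. Summation by parts, followed by (3), gives

$$\langle\hat g,V\rangle\ge-2f_0-4\varepsilon^{1+\nu}\sum_{k=1}^Nr^{-k}f_k\ge-I^2-8c\|\hat s\|^2.$$

Take $c=\delta h/32$. Combining with (9) gives

$$\delta X^2\le2IX+hI^2+\tfrac\delta2(X^2+I^2).$$

Thus $X\le CI$, and so $\|\hat s\|\le CI$.

*Quadratic objectives.* Translate so that $\nabla L(x)=Hx$. Choose $h$ small so that $c_0:=\cos(\nu\pi/2+2h)>\alpha+h$, and let $P(z)=(1-z)T(rz)$. We claim that, for small $c$,

$$|P(z)+h\ell|\ge c_0\max\{|P(z)|,h\ell\}\qquad\text{for }|z|\le1/\rho,\ \ell\ge\mu. \tag{10}$$

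On this disk, $\operatorname{Re}(1-z)\ge-\varepsilon$. If $|1-z|\ge\varepsilon/\sin h$, then (8) gives $|\arg P|\le\pi/2+\nu\pi/2+2h$, which implies (10). Otherwise,

$$|P|\le4(\varepsilon/\sin h)^{1+\nu}\le(1-c_0)h\mu$$

for small $c$, which also implies (10).

In terms of generating series over $k\ge1$, equation (6) gives

$$(P+hH)s=P\,(s-g)+H\big(b+zT(rz)x_0\big).$$

By (7), (10), causality, and Parseval's identity,

$$\|\hat s\|\le\frac{\alpha+h}{c_0}\|\hat s\|+CI.$$

The coefficient of $\|\hat s\|$ on the right is less than one, which completes the proof. ∎

**Remark 3.2:** *(Control effort)* Algorithm (6) does not obtain its speed from high gain. With zero initial momentum, the transfer function from $s$ to the second difference of $y$ is $h(1-z)^2-h(1-z)/T(rz)$. By (8), it is bounded on the unit circle, uniformly in $\kappa$.

### D. Hybrid Algorithm Using Counters and Resets

The second algorithm has several levels. Each level runs a momentum method on a regularized objective, and obtains each step by restarting the level below. Measurements taken soon after a restart receive very little weight in the result.

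Fix an integer $m\ge3$, and set

$$\theta=1/m,\qquad N=\lceil15m\log m\rceil,\qquad \eta_j=m^{2j-2}.$$

Let $w_1,\dots,w_N$ be proportional to $(1+\theta/2)^k$ and sum to one. Direct calculation gives

$$w_1\le m^{-5},\qquad \tfrac\theta3\le w_N\le\theta,\qquad \tfrac\theta2w_k\le w_k-(1-\theta)w_{k+1}\le\theta w_k. \tag{11}$$

We define routines $\mathcal P_j(\varphi,c)$, where $c\in\mathbb R^n$ and $\varphi$ is $L$ plus a known quadratic. To measure $\nabla\varphi$, the gradient of that quadratic is added to a measurement of $\nabla L$. Each routine returns a pair $(x,s)$.

*Level $0$.* Measure $\nabla\varphi$ at $c$, obtaining $s'$. Measure it at $c-2\eta_0s'$, obtaining $s''$. Return $x=c-\eta_0s'$ and $s=(s'+s'')/2$.

*Level $j\ge1$.* Set $\psi=\varphi+|\cdot-c|^2/(2\eta_j)$ and reset $x_0=z_0=c$. For $k=1,\dots,N$, compute

$$c_k=\frac{x_{k-1}+\theta z_{k-1}}{1+\theta},\qquad (x_k,s_k)=\mathcal P_{j-1}(\psi,c_k), \tag{12a}$$

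$$z_k=(1-\theta)z_{k-1}+\theta(x_k-\eta_js_k). \tag{12b}$$

Return $x=\sum_kw_kx_k$ and $s=\sum_kw_ks_k-(x-c)/\eta_j$.

In this subsection, $J$ is the least integer with $\eta_J\ge2\kappa$. The hybrid algorithm $\mathcal H$ repeatedly replaces $c$ by the first output of $\mathcal P_J(L,c)$. One such replacement is an *epoch*. The memory consists of one counter and a bounded number of vectors per level, hence $O(1+\log\kappa)$ vectors in all.

**Theorem 3.3:** *(Robust acceleration of $\mathcal H$) There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $\alpha\le m^{-2}$. For every $L\in\mathcal F_\kappa$ and all admissible measurements, each epoch of $\mathcal H$ at least halves $|c-\xi^*|$. An epoch uses at most*

$$2N^2(2\kappa)^{p_m}\ \text{measurements},\qquad p_m=\frac{\log N}{2\log m}=\frac12+O\Big(\frac{\log\log m}{\log m}\Big).$$

The difficulty is that $m$ is fixed while the number of levels grows with $\kappa$. An estimate that increases the noise by any fixed factor per level would therefore fail. We instead charge each level only for the variance of the noise among its own subcalls. These variances add up to the total variance, however many levels there are.

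Give the two samples of a level-0 call probability $1/2$ each. In a higher call, give the $k$-th subcall probability $w_k$. Every call then carries a distribution on its sample points $y$. By induction, its output $x$ is the mean sample point, and its output $s$ is the mean measurement of $\nabla\varphi$. For a call at level $j$, define

$$B=\mathbb E\langle\nabla\varphi(y),y-x\rangle,\qquad R=x+\eta_js-c,\qquad \mathcal E=\frac B{\eta_j}+\frac{|R|^2}{\eta_j^2}.$$

Monotonicity of $\nabla\varphi$ gives $B\ge0$. Let $e=\mathbb E[\tilde g-\nabla L(y)]$ be the mean noise of the call.

Let $W$ be the variance, across the subcalls, of their mean noises. Let $G$ be the variance, across the subcalls, of their mean measurements of $\nabla L$. At level 0, both variances are taken across the two samples. A subscript $k$ refers to the $k$-th subcall, and $[a_k]$ denotes the average $\sum_kw_ka_k$.

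**Lemma 3.4:** *(Estimate for one call) There is an absolute constant $C$ such that, for all sufficiently large $m$, every call satisfies*

$$\sqrt m\,\mathcal E+[|s_k|^2]+G\le C\Big([\mathcal E_k]+m^3W+\frac{|s|^2}m\Big). \tag{13}$$

*At level 0, the two bracketed terms are omitted.*

*Proof:* At level 0, the Lipschitz constant of $\nabla\varphi$ is at most $1+\sum_{j\ge1}\eta_j^{-1}\le3$. Hence

$$|s''-s'|\le6\eta_0|s'|+2\sqrt W,\qquad |s'|\le2(|s|+\sqrt W).$$

Moreover,

$$B\le3\eta_0^2|s'|^2,\qquad R=\tfrac12\eta_0(s''-s'),\qquad \sqrt G\le\eta_0|s'|+\sqrt W.$$

Since $\eta_0=m^{-2}$, these bounds give (13).

Now let $j\ge1$. Multiplying all objectives and measurements by $\eta_{j-1}$, and dividing all step sizes by it, scales both sides of (13) equally. We may therefore assume that $\eta_{j-1}=1$ and $\eta_j=m^2$.

The function $\bar\psi=\psi+\langle e,\cdot\rangle$ is $m^{-2}$-strongly convex. Translate it and add a constant so that its minimizer is $0$ and $\bar\psi(0)=0$. Put $\delta_k=e_k-e$, so that $[|\delta_k|^2]=W$. Average the strong convexity inequality over the samples of subcall $k$. By Jensen's inequality, for every $v$,

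$$\bar\psi(v)\ge\bar\psi(x_k)+\langle s_k-\delta_k,v-x_k\rangle+\frac{|v-x_k|^2}{2m^2}-B_k. \tag{14}$$

Let $V_k=\bar\psi(x_k)+|z_k|^2/(2m^2)$. From (12b),

$$\frac{|z_k|^2}{2m^2}\le\frac{(1-\theta)|z_{k-1}|^2+\theta|x_k|^2}{2m^2}-\theta\langle s_k,(1-\theta)z_{k-1}+\theta x_k\rangle+\frac{|s_k|^2}2.$$

Add (14) at $v=x_{k-1}$ with weight $1-\theta$, and at $v=0$ with weight $\theta$. Using (12a), we obtain

$$V_k-(1-\theta)V_{k-1}\le(1-\theta^2)\langle s_k,x_k-c_k\rangle+\tfrac12|s_k|^2+B_k+|\delta_k|(|x_k|+|x_{k-1}|).$$

Since $x_k-c_k=R_k-s_k$ and $\theta^2\le1/8$, it follows that

$$V_k-(1-\theta)V_{k-1}+\tfrac14|s_k|^2\le B_k+2|R_k|^2+|\delta_k|(|x_k|+|x_{k-1}|). \tag{15}$$

For $k=1$, perform this calculation with $0$ in place of $x_0$. Then $V_0=|c|^2/(2m^2)$, and the only other change is that $R_1$ becomes $R_1+c/(1+\theta)$.

Put

$$Y=V_N+[V_k],\qquad \Theta=[\mathcal E_k]+m^3W+w_1|c|^2.$$

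Multiply (15) by $w_k$ and sum. By (11) and $|x_k|^2\le2m^2V_k$,

$$\frac Y{6m}+\frac14[|s_k|^2]\le C\big([\mathcal E_k]+w_1|c|^2+m\sqrt{WY}\big).$$

Young's inequality then gives $Y\le Cm\Theta$ and

$$[|s_k|^2]\le C\Theta,\qquad [|x_k|^2]+[|z_k|^2]+|z_N|^2\le Cm^3\Theta. \tag{16}$$

We use (16) to bound $\mathcal E$ and $G$. Summation by parts in (12b) yields

$$m[s_k]=\theta[x_k]+(1-\theta)w_1c-w_Nz_N-\sum_{k<N}\big(w_k-(1-\theta)w_{k+1}\big)z_k.$$

Thus $|[s_k]|^2\le C\Theta/m$. By the definition of the output, $R=m^2[s_k]$.

Replacing $\varphi$ by $\psi$ can only increase the covariance $B$. Splitting the resulting covariance into its parts within and across subcalls gives

$$B\le[B_k]+[|s_k-\delta_k|^2]^{1/2}[|x_k|^2]^{1/2}\le Cm^{3/2}\Theta.$$

Therefore $\mathcal E=B/m^2+|[s_k]|^2\le C\Theta/\sqrt m$.

The mean measurement of $\nabla L$ in subcall $k$ is $s_k-\nabla(\psi-L)(x_k)$. The Hessian of the quadratic $\psi-L$ has norm at most $2/m^2$. Hence (16) gives $G\le C\Theta$, and the left side of (13) is at most $C\Theta$.

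Finally, $c=x+m^2s-m^2[s_k]$, so

$$w_1|c|^2\le C\big(|s|^2/m+\Theta/m^2\big).$$

For large $m$, the last term is absorbed into $\Theta$, which proves (13). ∎

*Proof of Theorem 3.3:* Consider one epoch. Multiply (13) by the probability of the call within that epoch, and sum over all calls at all levels. Let $\mathbf E$ be the weighted sum of all the $\mathcal E$. Let $\mathbf S$ be the weighted sum of $|s|^2$ over all calls except the outermost one. From now on, unsubscripted quantities refer to the outermost call.

By the law of total variance, the $G$ sum to $\operatorname{Var}\tilde g$, and the $W$ sum to the variance of the noise. Thus

$$\sqrt m\,\mathbf E+\mathbf S+\operatorname{Var}\tilde g\le C\Big(\mathbf E+m^3\,\mathbb E|\tilde g-\nabla L(y)|^2+\frac{\mathbf S+|s|^2}m\Big).$$

Since $s=\mathbb E\tilde g$, condition (1) gives

$$\mathbb E|\tilde g-\nabla L(y)|^2\le4\alpha^2\,\mathbb E|\tilde g|^2\le4m^{-4}\big(|s|^2+\operatorname{Var}\tilde g\big).$$

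For $m$ above an absolute constant, the terms $\mathbf E$, $\mathbf S$, and $\operatorname{Var}\tilde g$ on the right are absorbed on the left. Consequently,

$$\mathcal E+|e|^2\le C|s|^2/m. \tag{17}$$

Translate so that $\xi^*=0$, and write $\eta=\eta_J$. Since $\eta s=c-x+R$, bound (17) gives $\eta|s|\le2(|c|+|x|)$ for large $m$. Strong convexity gives

$$\mu|x|^2\le\mathbb E\langle\nabla L(y),y\rangle=\langle s-e,x\rangle+B,$$

and therefore

$$(1+\mu\eta)|x|^2\le|x|\big(|c|+|R|+\eta|e|\big)+\eta B.$$

If $|x|>|c|/2$, then $\eta|s|\le6|x|$, and (17) yields $1+\mu\eta\le2+C/\sqrt m<3$. This contradicts $\eta\ge2\kappa$. Hence $|x|\le|c|/2$.

An epoch uses $2N^J$ measurements. Minimality of $J$ gives $m^{2(J-2)}<2\kappa$, which yields the stated count. ∎

**Remark 3.5:** *(Arbitrary initial memory)* For each value of the counters, the memory update is linear in the memory and the measurement. Store the running sums of points relative to their centers $c$. Then the state with all points at $\xi^*$, and all other vectors zero, is an equilibrium.

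Since $|\tilde g|\le2|y-\xi^*|$, deviations from this state grow by a bounded factor during an epoch, uniformly in $n$. Each new epoch overwrites all memory except the outermost center. Thus $\mathcal H$ has time constant $4N^J=O(\kappa^{p_m})$ from every initial memory, as is required of (5).

## IV. Limits on Robust Acceleration

### A. Switching the Friction and Gravity

The next result allows arbitrary parameter signals. It therefore covers discontinuous feedback, hysteresis switching as in [3], and any other supervisor, even one that knows $L$. The bound on the gravity fixes the unit of time.

**Theorem 4.1:** *(No robust acceleration by switching) Let $\alpha\in(0,1)$ and $\kappa\ge1$. There are a quadratic $L\in\mathcal F_\kappa$ on $\mathbb R^3$, an admissible measurement map, and a point $\xi_0$ with $|\xi_0-\xi^*|\le1.1$, with the following property. Let $\lambda(t)\ge0$ be locally integrable, let $\gamma(t)\in[0,1]$ be measurable, and let the velocity be reset to zero at any locally finite set of times. Then every solution of (2) from rest at $\xi_0$ satisfies*

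$$|\xi(t)-\xi^*|\ge\tfrac12\qquad\text{for }0\le t\le\alpha^3\kappa/130.$$

*Proof:* Write $\xi=(y,x)\in\mathbb C\times\mathbb R$ and let $L=\frac12|y|^2+\frac\mu2x^2$. Put $a=\alpha/3$, $r=a\mu$, and $\xi_0=(r,1)$. For $x<1/2$, the measurement is exact. For $x\ge1/2$, it is

$$\tilde g=\big(e^{-i\phi}y,\ \max\{\mu x-a|y|,0\}\big),$$

where $\phi\in(0,\pi/2]$ is defined by $\sin\phi=\min\{1,\max\{a,r/|y|\}\}$.

For $x\ge1/2$, the errors in the two components are at most $\sqrt2a\max\{|y|,\mu\}$ and $a|y|$. Since $|\nabla L|\ge\max\{|y|,\mu/2\}$ there, condition (1) holds.

It suffices to show that $0\le-\dot x(t)\le65\mu/\alpha^3$ until $x$ reaches $1/2$. The first inequality holds because the second component of $\tilde g$ is nonnegative. In particular, $x\le1$.

Consider an interval $[0,t]$ without resets that starts at rest with $|y|\ge r$. Define

$$E(s)=e^{-\int_s^t\lambda}\le1,\qquad Z=E\,\bar y\,\dot y,\qquad \Omega=\operatorname{Im}Z.$$

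Then

$$\dot Z=E|\dot y|^2-E\gamma|y|^2e^{-i\phi},\qquad \dot\Omega=E\gamma|y|^2\sin\phi.$$

We first show that $|y|\ge r$ throughout. Otherwise, let $s$ be the first time at which $|y|$ equals some fixed $r'\in(0,r)$. Before $s$, we have $|y|\sin\phi>r'$. Since $y$ has moved,

$$\Omega(s)>r'\int_0^sE\gamma|y|\ge r'|E(s)\dot y(s)|=|Z(s)|,$$

which is impossible. By induction, every interval between resets starts with $|y|\ge r$.

The second component of $\tilde g$ is at most $\mu$, and it vanishes for $|y|\ge\mu/a$. Hence

$$-\dot x(t)\le\int_0^tE\gamma\min\Big\{\mu,\frac{\mu^3}{a^2|y|^2}\Big\}\,ds. \tag{18}$$

Since $\dot\Omega\ge E\gamma r^2$, the times at which $\Omega\le\mu^2$ contribute at most $\mu/a^2$.

On the remaining interval, $\arg Z\in(0,\pi)$ and

$$\frac d{ds}\arg Z\le-\frac\Omega{E|y|^2}+\frac{\dot\Omega}{a\Omega}.$$

Divide by $\Omega$ and integrate. Because $1/\Omega$ is nonincreasing and at most $\mu^{-2}$, the second mean value theorem gives

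$$\int|y|^{-2}ds\le(\pi+1/a)/\mu^2$$

on that interval. Thus (18) is at most $\mu(1+\pi+1/a)/a^2\le65\mu/\alpha^3$. ∎

### B. Linear Time-Invariant Algorithms

**Theorem 4.2:** *(Lower bound for LTI algorithms) Let $\alpha\in(0,1)$ and $0<p<1/(1+\sigma)$. There is $c>0$, depending only on $\alpha$ and $p$, such that every algorithm (5) with time constant $\tau$ on $\mathcal F_\kappa$ satisfies $\tau\ge c\kappa^p$.*

The proof shows that robust convergence forces the existence of a multiplier. This multiplier is associated with a random walk, whose Wiener–Hopf factorization limits the gain of the algorithm.

*Proof:* We may assume that $\kappa$ is large. Constants may depend on $\alpha$. Integrals over the unit circle use normalized measure.

*Step 1: The transfer function.* Let $\rho=1-1/\tau$ and $\mathsf A_\ell=\mathsf A+\ell\mathsf{BC}$. The polynomial $\Delta_\ell(z)=\det(I-z\mathsf A_\ell)$ is affine in $\ell$, and $\Delta_0(1)=0$. Convergence on $\ell y^2/2$ shows that $\Delta_\ell$ has no zeros in $|z|<1/\rho$ for $\ell\in[\mu,1]$. Consequently,

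$$F(z):=\frac{\Delta_1(z)}{\Delta_\mu(z)}=1-(1-\mu)z\mathsf C(I-z\mathsf A_\mu)^{-1}\mathsf B$$

is analytic in that disk, with $F(0)=1$ and $F(1)=\kappa$.

For $t\ge0$, the polynomial $\Delta_1+t\Delta_\mu$ is a positive multiple of some $\Delta_\ell$ with $\ell\in[\mu,1]$. Hence $F$ omits $(-\infty,0]$, and it is positive on $[0,1]$. Harnack's inequality for $\operatorname{Re}\sqrt F$ on $|z-1|<1/\tau$ gives

$$F(s_1)\ge\kappa/9,\qquad s_1:=1-\frac1{2\tau}. \tag{19}$$

*Step 2: Excluding stationary solutions.* Let $q,\tilde q$ be square-integrable functions on the unit circle, with values in $\mathbb C^l$ for some finite $l$. Regard this function space as a real Hilbert space. Put $y=(1-F)\tilde q$ and $w=y-q$, and define

$$v_0=\alpha^2\|q\|^2-\|\tilde q-q\|^2,\qquad v_j=\langle q,(1-z^j)w\rangle\ \ (j\ne0),\qquad v_\infty=\langle q,w\rangle.$$

By the Riemann–Lebesgue lemma, $v$ is continuous on the compact space $\mathbb Z\cup\{\infty\}$. Direct sums show that the functions $v$ obtained in this way form a convex cone.

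We claim that no such $v$ is strictly positive. Suppose that one is, and let

$$\chi=(1-\mu)z(I-z\mathsf A_\mu)^{-1}\mathsf B\tilde q.$$

Multiply $\chi,q,\tilde q,y,w$ by $z^{-k}$ to obtain sequences indexed by $k$. For $0\le k\le N$, all their vectors lie in a finite-dimensional real subspace. On it, define

$$S=\operatorname{conv}\{0,w_0,\dots,w_N\},\qquad L(x)=\tfrac\mu2|x|^2+\tfrac{1-\mu}2\operatorname{dist}(x,S)^2.$$

Then $L\in\mathcal F_\kappa$ and $\xi^*=0$. Positivity of $v$ shows that $q_k$ is an outer normal to $S$ at $w_k$. Hence

$$\nabla L(y_k)=\mu y_k+(1-\mu)q_k,\qquad |\nabla L(y_k)|\ge(1-\mu)|q_k|,$$

where the inequality uses $\langle y_k,q_k\rangle\ge0$.

Since $v_0>0$, the measurements $\tilde g_k=\mu y_k+(1-\mu)\tilde q_k$ are admissible, and $\chi_k$ solves (5). Its norm is constant. This norm is nonzero, since $y=0$ would give $v_\infty\le0$. For large $N$, this contradicts the assumed time constant.

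*Step 3: A multiplier.* Separate the cone in Step 2 from the open cone of strictly positive functions. By the Hahn–Banach theorem, there are summable weights $m_j\ge0$, $j\in\mathbb Z\cup\{\infty\}$, not all zero, with $\sum_jm_jv_j\le0$ for every $v$. Define

$$\Psi(z)=m_\infty+\sum_{j\in\mathbb Z\setminus\{0\}}m_j(1-z^j),\qquad W=\Psi F.$$

Take $\tilde q=(1+\zeta)q$ with $\zeta\in\mathbb C$, and concentrate a scalar $q$ near one point of the circle. By continuity, at every point,

$$\operatorname{Re}W+\operatorname{Re}\big(\Psi(F-1)\zeta\big)\ge m_0(\alpha^2-|\zeta|^2).$$

If $m_0=0$, then $\Psi(F-1)=0$. Since $F$ is rational and nonconstant, this forces $\Psi=0$, and all the weights vanish. We may thus normalize $m_0=1/2$. Optimizing over $\zeta$ gives

$$2\operatorname{Re}W\ge\alpha^2+|W|^2|1-1/F|^2.$$

In particular, $\operatorname{Re}W>0$ and $\cos\arg W\ge\alpha|1-1/F|$. Treating the cases $|F|\ge2$ and $|F|<2$ separately for the last bound, we obtain

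$$\frac{\alpha^2}2\le|W|\le\frac2{|1-1/F|^2},\qquad |\arg W|\le\pi\sigma+C|F|^{-1/4}. \tag{20}$$

*Step 4: Factorization.* By (20), $m_\infty=\Psi(1)>0$. Therefore $\Psi$ is a positive multiple of $1-t\,\mathbb Ez^{S_1}$, where $t\in[0,1)$ and $S_k$ is a random walk on $\mathbb Z$ started at zero.

Let $T$ be the first $k$ with $S_k>0$. Baxter's identity [25, Section XVIII.3] states that, for $|z|\le1$,

$$-\sum_{k\ge1}\frac{t^k}k\mathbb E\big[z^{S_k};S_k>0\big]=\log D(z),\qquad D(z):=1-\mathbb E\big[t^Tz^{S_T};T<\infty\big].$$

Thus $\log D$ is the part of the Fourier series of $\log\Psi$ with positive powers. The coefficients of $1-D$ are nonnegative and sum to at most one. Hence $D(s)/(1-s)$ has nonnegative Taylor coefficients, and is nondecreasing on $[0,1)$.

The bounds $|\arg\Psi|<\pi/2$, $|\arg W|<\pi/2$, and $|\arg F|<\pi$ imply $\log W=\log\Psi+\log F$. Introduce the Poisson and conjugate Poisson kernels

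$$P_s(\omega)=\frac{1-s^2}{|1-se^{i\omega}|^2},\qquad Q_s(\omega)=\frac{2s\sin\omega}{|1-se^{i\omega}|^2}.$$

Evaluating the positive-power part of $\log W$ at $s\in(0,1)$ gives

$$\log F(s)+\log D(s)=\frac12\int(P_s-1)\log|W|+\frac12\int Q_s\arg W. \tag{21}$$

*Step 5: Bounding the gain.* Fix $\Lambda\ge2$ and suppose that $\kappa>9\Lambda$. By (19), there is $s_0\in(0,s_1)$ with $F(s_0)=\Lambda$ and $F\ge\Lambda$ on $[s_0,s_1]$. We subtract (21) at $s_0$ from (21) at $s_1$, and bound each term.

First, Step 4 gives $\log D(s_0)-\log D(s_1)\le\log(2\tau)$.

Second, $\log|1-1/F|$ is subharmonic, so (20) gives

$$\int(P_{s_1}-P_{s_0})\log|W|\le\log\frac4{\alpha^2}-2\log\Big(1-\frac1{F(s_1)}\Big)\le C.$$

Third, $\partial_sQ_s=2P_s\sin\omega/|1-se^{i\omega}|^2$ satisfies

$$\int|\partial_sQ_s|=\frac4{\pi(1-s^2)},\qquad |\partial_sQ_s|\le\frac{2P_s}{1-s}.$$

Since $|\arg F^{-1/4}|\le\pi/4$, we also have $\int P_s|F|^{-1/4}\le\sqrt2F(s)^{-1/4}$. Using (20) and integrating over $[s_0,s_1]$, we obtain

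$$\frac12\int(Q_{s_1}-Q_{s_0})\arg W\le\sigma\log(4\tau)+C\Lambda^{-1/4}\log(2\tau).$$

Together with (19), these three bounds give

$$\log\kappa\le C+\log\Lambda+\big(1+\sigma+C\Lambda^{-1/4}\big)\log(2\tau).$$

Choose $\Lambda$ so large that the coefficient of $\log(2\tau)$ is at most $1/p$. ∎

### C. Arbitrary Deterministic Algorithms

**Theorem 4.3:** *(Lower bound for all deterministic algorithms) Let $\alpha\in(0,1)$, $b=\sqrt{1-\alpha^2}/8$, and $\kappa>1/b$. For every $k$, there is a dimension $n$ with the following property. For every deterministic sampled algorithm with $y_0=0$, there are a quadratic $L\in\mathcal F_\kappa$ on $\mathbb R^n$, with $|\xi^*|=1$, and admissible measurements such that*

$$|y_k-\xi^*|\ge\big(1-(b\kappa)^{-1/(1+2\sigma)}\big)^k.$$

*Proof:* Let $\beta=1+2\sigma$ and $\Phi(z)=\mu-b(1-z)^\beta/z$. For $0\le\omega\le2\pi$,

$$\Phi(e^{i\omega})=\mu+b\big(2\sin\tfrac\omega2\big)^\beta e^{i(\pi-\omega)(1-\beta/2)}.$$

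Hence $|\arg\Phi|\le\arcsin\alpha$ and $\mu\le|\Phi|\le5b$ on the circle. The real number $H=|\Phi|/\cos\arg\Phi$ therefore satisfies

$$\mu\le H\le1,\qquad |\Phi-H|\le\alpha H. \tag{22}$$

The function $\Phi$ has a zero $z_0\in(0,1)$, and $z_0\ge1-(b\kappa)^{-1/\beta}$. If $P$ is a polynomial of degree at most $k$ with $P(0)=1$, then $z^kP(\Phi(z))$ is analytic in the disk and continuous up to its boundary. Thus

$$z_0^{2k}\le\int|P(\Phi)|^2\,d\varpi,$$

where $\varpi$ is the Poisson measure at $z_0$. By Carathéodory's theorem, we may replace $\varpi$ by a probability measure $\sum_{i=1}^l\varpi_i\delta_{z_i}$ on the circle, without changing these finitely many moments of $\Phi$ and $\bar\Phi$.

On $\mathbb C^l=\mathbb R^{2l}$, let

$$\mathbf A=\operatorname{diag}\Phi(z_i),\qquad \mathbf H=\operatorname{diag}H(z_i),\qquad v=(\sqrt{\varpi_i})_i.$$

Let $\mathcal K_j$ be the real span of $\mathbf Av,\dots,\mathbf A^jv$. Then $|v|=1$ and $\operatorname{dist}(v,\mathcal K_k)\ge z_0^k$.

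Take $n=2l+k+1$. For an isometry $U:\mathbb R^{2l}\to\mathbb R^n$, define

$$L(y)=\tfrac12\langle U^\top y-v,\mathbf H(U^\top y-v)\rangle+\tfrac12|y-UU^\top y|^2,$$

$$\tilde g(y)=U\mathbf A(U^\top y-v)+y-UU^\top y.$$

By (22), $L\in\mathcal F_\kappa$ and these measurements are admissible.

Construct $U$ while the algorithm runs. Once $y_j$ is selected, for $j<k$, extend $U$ from $\mathcal K_j$ to $\mathcal K_{j+1}$, sending any new direction to one orthogonal to $y_0,\dots,y_j$. At the end, complete $U$ with directions orthogonal to $y_0,\dots,y_k$.

Then $U^\top y_j\in\mathcal K_j$, so the measurement at $y_j$ depends only on the part of $U$ already chosen. The construction is therefore consistent. Since $\xi^*=Uv$, we obtain $|y_k-\xi^*|\ge|U^\top y_k-v|\ge z_0^k$. ∎

**Corollary 4.4:** *(Separation of hybrid and LTI algorithms) For every $\alpha\in(0,1)$, the optimal exponent of algorithms (5) on $\mathcal F_\kappa$ is $1/(1+\sigma)$. On quadratics, the optimal exponent of deterministic sampled algorithms is $1/(1+2\sigma)$. Moreover, for every $\epsilon>0$, there is $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0]$, the algorithm $\mathcal H$ has time constant $O(\kappa^{1/2+\epsilon})$, while every algorithm (5) has time constant $\Omega(\kappa^{2/3})$.*

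*Proof:* The first two claims follow from Theorems 3.1, 4.2, and 4.3. For the last claim, apply Theorem 3.3 and Remark 3.5 with $m=\lfloor\alpha^{-1/2}\rfloor$, and apply Theorem 4.2 with $p=2/3$. ∎

## V. Conclusion and Future Work

Under a fixed relative gradient error, switching the friction and bounded gravity of a heavy ball cannot accelerate it in dimension three. Longer time-invariant memory restores part of the acceleration at every noise level below one, and we determined its optimal exponent. For small noise, nested resets improve on every algorithm (5) by a power of the condition number, and approach the noiseless exponent $1/2$.

The exact exponent of unrestricted algorithms on nonquadratic objectives remains open. The constants in Theorem 3.3 were not optimized, so the separation is proved only for very small, though fixed, noise levels. That theorem counts measurements and does not give a force bound uniform in $\kappa$. Finally, nonlinear time-invariant algorithms with additional memory are covered only by Theorem 4.3.
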